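# NOISELESS ERROR FLOORS FOR THE GENERALIZED THRESHOLDING ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $p$-thresholding algorithm of Voronin and Chartrand biases large coefficients less than soft thresholding does. We show that, with its parameter $\tau$ held fixed, it has an error floor even on noiseless data. Let $0<p<1$ and $4k\le m\le 2N/3$. For every $m\times N$ matrix of norm below one and every $\tau$, some $k$-sparse signal in the unit ball produces a local minimizer with error at least $c_p\min\{1,(N/m)(k/m)^{\beta}\}$, where $\beta=\frac{2-p}{2-2p}$. For Gaussian matrices with $k\log(eN/m)\le c_pm$, the best $\tau$ gives exactly this order with high probability, once $k$ is replaced by $k\log(eN/m)$. For $p<0$ and large Gaussian matrices, with high probability every $\tau$ leaves a local minimizer that misses the whole support. Finally, for every $p<1$ and every underdetermined matrix of norm below one, there is a 2-sparse signal on which the limiting error of the algorithm started at zero is bounded away from zero over all $\tau$.

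**Index Terms**— thresholding, compressive sensing, nonconvex penalties, local minimizers, lower bounds

## 1. INTRODUCTION

Suppose that a sparse vector $x^*\in\mathbb R^N$ is to be found from $b=Ax^*$, where $A\in\mathbb R^{m\times N}$, $m<N$, and the spectral norm satisfies $\|A\|<1$. Iterative soft thresholding (ISTA) [2] minimizes a least squares functional with an $\ell_1$ penalty. Its output is biased, but for good matrices the error tends to zero with the threshold. A Gaussian matrix with about $k\log(N/k)$ rows therefore recovers all $k$-sparse vectors to any accuracy [4].

To reduce the bias, Voronin and Chartrand [1] proposed the iteration

$$x^{n+1}=R\big(x^n+A^T(b-Ax^n)\big),\qquad R(t)=\operatorname{sgn}(t)\max\{0,|t|-\tau|t|^{p-1}\},\tag{1}$$

with $p<1$ and a fixed $\tau>0$. Their main theorem asserts, for $p>0$, convergence from any starting point to a local minimizer of an associated functional $F$. Woodworth and Chartrand [3] later corrected the conclusion to a stationary point. The experiments in [1] improve on ISTA, and negative $p$ is reported to work particularly well.

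In this paper, we determine how far such convergence results can be strengthened into recovery guarantees. A large $\tau$ erases small signals, and a small $\tau$ creates spurious local minimizers. For $0<p<1$ and $4k\le m\le 2N/3$, we show that no matrix and no $\tau$ can guarantee an error of smaller order than

$$\min\Big\{1,\ \frac Nm\Big(\frac km\Big)^{\beta}\Big\},\qquad \beta=\frac{2-p}{2-2p},$$

over all $k$-sparse signals in the unit ball and all starting points. Gaussian matrices attain this up to a power of $\log(eN/m)$, provided $k\log(eN/m)$ is a small fraction of $m$. The factor $(k/m)^\beta$ comes from the decay of the bias, and it remains when $m$ is proportional to $N$.

We collect the properties of the thresholding function in Sec. 2 and prove these bounds in Sec. 3. In Sec. 4, we show that for $p<0$ and large Gaussian matrices the worst local minimizer has relative error at least one. In Sec. 5, we show that an error floor also occurs from the starting point zero, for every $p<1$. Earlier work is discussed in Sec. 6.

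## 2. THRESHOLDING FUNCTIONS

Throughout, $p<1$ and $\|\cdot\|$ is the Euclidean or spectral norm. The positive constants $c,C$ depend only on $p$ and may change between occurrences. We write $A_j$ for a column of $A$ and $A_S$ for a column submatrix.

The function $R$ vanishes exactly on $[-\lambda,\lambda]$, where $\lambda=\tau^{1/(2-p)}$. Its bias $\psi(t)=t-R(t)$ has the sign of $t$, and

$$|\psi(t)|=\min\{|t|,\tau|t|^{p-1}\}\le\lambda .$$

Let $\phi$ be the even continuous function with $\phi(0)=0$ and $\phi'(R(t))=\psi(t)$ for $|t|>\lambda$. This is the penalty $\tau g_{\tau,p}$ of [1]. It is increasing and concave on $[0,\infty)$, with $\phi'(0+)=\lambda$. If $s=R(t)>0$, then $\max\{s,\lambda\}\le t\le s+\lambda$, so

$$\tau(s+\lambda)^{p-1}\le\phi'(s)\le\min\{\lambda,\tau s^{p-1}\}.\tag{2}$$

For $p>0$, it follows that $\phi$ is coercive and $\phi(s)\le\tau|s|^p/p$.

We put

$$F(x)=\|Ax-b\|^2+2\sum_i\phi(x_i),\qquad y=y(x)=A^T(b-Ax).$$

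By the definition of $\phi$, a point $x$ is fixed by (1) if and only if

$$y_i=\phi'(x_i)\ \text{ when }x_i\ne0,\qquad |y_i|\le\lambda\ \text{ when }x_i=0.\tag{3}$$

In particular, local minimizers of $F$ are fixed points.

Since $R(t)$ minimizes $(s-t)^2+2\phi(s)$, the majorization argument of [1, 2] gives

$$F(x^{n+1})+(1-\|A\|^2)\|x^{n+1}-x^n\|^2\le F(x^n).$$

Thus, if $\|A\|<1$, the values $F(x^n)$ do not increase and every limit point is a fixed point. We need no other convergence result.

**Lemma 2.1.** *Let $T\subset\{1,\dots,N\}$.*

*(a) If $x$ is a local minimizer of $F$ on the subspace $\{x_T=0\}$ and $|y_j|<\lambda$ for all $j\in T$, then $x$ is a local minimizer of $F$ on $\mathbb R^N$.*

*(b) Let $p>0$ and $\|A\|<1$. Suppose every global minimizer of $F$ on $\{x_T=0\}$ has $|y_j|<\lambda$ for all $j\in T$. Then $x^n_T=0$ for all $n\ge1$ whenever $x^0$ lies in a certain nonempty open set.*

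*Proof.* (a) Let $x'$ be near $x$, and let $x''$ be $x'$ with its entries in $T$ set to zero. Convexity of the quadratic term gives

$$F(x')\ge F(x'')+2\sum_{j\in T}\big(\phi(x'_j)-|y_j(x'')|\,|x'_j|\big).$$

The sum is nonnegative because $\phi'(0+)=\lambda$, and $F(x'')\ge F(x)$.

(b) Let $f$ be the minimum on the subspace. The open set $V=\{x:|x_j+y_j(x)|<\lambda\text{ for }j\in T\}$ contains all the minimizers. By coercivity, it contains $\{x_T=0,\ F<f+\eta\}$ for some $\eta>0$. One step of (1) maps the open set $V\cap\{F<f+\eta\}$ into this smaller set. □

## 3. THE ERROR FLOOR FOR $0<p<1$

In this section $0<p<1$. Let $\Sigma_k$ be the set of $k$-sparse vectors of norm at most one, and define

$$\mathcal E(A,\tau)=\sup\big\{\|x-x^*\|:\ x^*\in\Sigma_k,\ x\text{ a local minimizer of }F\text{ for }b=Ax^*\big\}.$$

We allow any scaling of $A$, and write $\nu>0$ for an upper bound on its mean squared column length. If $\|A\|<1$, we may take $\nu=m/N$.

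We want a signal all of whose entries are missed by a local minimizer. Lemma 2.1 requires an inequality at every index of the support, while an energy estimate controls only an average. The next lemma closes this gap by minimizing over the signal as well, in the manner of Ekeland's principle [5].

**Lemma 3.1.** *Let $a>0$ satisfy $(\lambda/a)^{1-p}\le p/4$. Suppose that $h^0$ has entries of modulus $a$ on a set $T_0$ of size $k$, and that*

$$\|Ah^0\|^2+2\sum_{i\notin T_0}\phi(h^0_i)\le\tfrac14\lambda ak .\tag{4}$$

*Then there are a set $T$ with $|T|\le k$ and a vector $x^*$ supported in $T$ such that*

$$\tfrac34a\sqrt k\le\|x^*\|\le4a\sqrt k$$

*and, for $b=Ax^*$, every minimizer of $F$ on $\{x_T=0\}$ has $|y_j|\le\lambda/2$ for all $j\in T$.*

*Proof.* The function $w(s)=\lambda\big(\big||s|-a\big|-a\big)$ is $\lambda$-Lipschitz and coercive. It satisfies $w(s)\ge-\lambda|s|$ and $w(\pm a)=-\lambda a$. Let $(h,T)$ minimize

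$$J(h,T)=\|Ah\|^2+2\sum_{i\notin T}\phi(h_i)+\sum_{j\in T}w(h_j)$$

over $h\in\mathbb R^N$ and $|T|\le k$. Let $x^*$ equal $h$ on $T$ and zero elsewhere.

By (4), the minimum is at most $-\frac34\lambda ak$. It is also at least $-\lambda\|x^*\|_1$. Hence $\|x^*\|_1\ge\frac34ak$, which gives the lower bound on $\|x^*\|$.

Suppose $j\in T$ and $|h_j|\ge a$. Removing $j$ from $T$ cannot decrease $J$, so

$$\lambda(|h_j|-2a)\le2\phi(h_j)\le\tfrac2p(\lambda/a)^{1-p}\lambda|h_j|\le\tfrac12\lambda|h_j| .$$

Thus $|h_j|\le4a$, which gives the upper bound.

On $\{x_T=0\}$, the functions $F(x)$ and $J(x^*-x,T)$ differ by a constant. If $x$ minimizes $F$ there, then $(x^*-x,T)$ minimizes $J$. At this point the derivative of $\|Ah\|^2$ in a coordinate $j\in T$ is $2y_j$. Since $w$ is $\lambda$-Lipschitz, $2|y_j|\le\lambda$. □

By Lemma 2.1, this signal has a local minimizer with error at least $\|x^*\|$. We now apply the lemma in two ways, according to the size of $\tau$.

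**Proposition 3.2.** *Suppose that $u\in\{0,\pm1\}^N$ has exactly $k$ nonzero entries. Suppose also that $Az=Au$ for some $z$ that vanishes on the support of $u$ and has $\|z\|_p^p\le Bk$, where $B\ge1$. Then, for every $\tau>0$,*

$$\mathcal E(A,\tau)\ge c\min\{1,\ \nu^{-1}B^{-1/(1-p)}\}.$$

*If $\|A\|<1$, there are also a signal in $\Sigma_k$ and a nonempty open set of starting points for which every iterate $x^n$, $n\ge1$, has at least this error.*

*Proof.* First suppose $(4\lambda\sqrt k)^{1-p}\le p/(8B)$. Take $a=1/(4\sqrt k)$ and $h^0=a(u-z)$. The left side of (4) is at most

$$\tfrac2p\tau a^pBk=\tfrac{2B}p(\lambda/a)^{1-p}\lambda ak\le\tfrac14\lambda ak .$$

Lemmas 3.1 and 2.1 give both claims with error at least $3/16$.

Otherwise $\lambda\sqrt k\ge cB^{-1/(1-p)}$. Put

$$K=(4/p)^{1/(1-p)},\qquad c_1=\tfrac14(K+1)^{p-1},\qquad a=\min\Big\{\frac{c_1\lambda}{\nu},\frac1{4\sqrt k}\Big\}.$$

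It suffices to produce an error of at least $a\sqrt k/3$. Assigning random signs to the $k$ shortest columns shows that some $v\in\{0,\pm1\}^N$ with $k$ nonzero entries has $\|Av\|^2\le\nu k$. Hence $\|A(av)\|^2\le c_1\lambda ak$.

If $a\ge K\lambda$, apply Lemmas 3.1 and 2.1 with $h^0=av$.

If $a<K\lambda$, take $x^*=av$. The open set $U=\{F<2c_1\lambda ak\}$ contains zero, and hence a global minimizer. It is invariant under (1) when $\|A\|<1$. By concavity and (2),

$$2\phi(a/2)\ge a\phi'(a/2)\ge4c_1\lambda a.$$

A point of $U$ therefore has fewer than $k/2$ entries of modulus at least $a/2$. Its distance from $x^*$ is at least $\frac a2\sqrt{k/2}\ge a\sqrt k/3$. □

To find $u$ and $z$ for an arbitrary matrix, we use a known maximal volume argument [6].

**Lemma 3.3.** *If $N\ge3m/2$, there is a set $W$ of $\lfloor5m/4\rfloor$ indices such that each column with $j\notin W$ can be written as $A_j=A_Wz^j$ with $\|z^j\|\le2$.*

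*Proof.* The claim depends only on the kernel, so we may assume that $A$ has $r\le m$ independent rows, with $r\ge1$. Choose $W$ of the stated size to maximize $\det(A_WA_W^T)$.

Fix $j\notin W$. Put $M=A_WA_W^T+A_jA_j^T$ and $\mu_i=A_i^TM^{-1}A_i$ for $i\in W\cup\{j\}$. These numbers sum to $r$, and deleting column $i$ multiplies $\det M$ by $1-\mu_i$. By maximality $\mu_j$ is the smallest, so $\mu_j\le m/(|W|+1)\le4/5$. The minimum-norm solution of $A_Wz^j=A_j$ satisfies

$$\|z^j\|^2=A_j^T(A_WA_W^T)^{-1}A_j=\frac{\mu_j}{1-\mu_j}\le4.\qquad\square$$

We can now prove the lower bound for all matrices.

**Theorem 3.4.** *Let $0<p<1$ and $4k\le m\le2N/3$. For every $m\times N$ matrix $A$ with mean squared column length at most $\nu$, and every $\tau>0$,*

$$\mathcal E(A,\tau)\ge c\min\{1,\ \nu^{-1}(k/m)^\beta\}.$$

*If $\|A\|<1$, this holds with $\nu^{-1}=N/m$. In that case there are a signal in $\Sigma_k$ and a nonempty open set of starting points for which all iterates $x^n$, $n\ge1$, have at least this error.*

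*Proof.* At least $m/4\ge k$ indices lie outside $W$. Choose $k$ of them, and choose signs $u_j$ so that $z=\sum_j u_jz^j$ has $\|z\|^2\le4k$. Hölder's inequality gives

$$\|z\|_p^p\le(5m/4)^{1-p/2}(4k)^{p/2}\le4k(m/k)^{1-p/2}.$$

Apply Proposition 3.2 with $B=4(m/k)^{1-p/2}$. □

The next theorem shows that the exponent $\beta$ and the dependence on $\nu$ are both sharp. Write $\ell=\log(eN/m)$, and let $G$ be an $m\times N$ matrix of independent standard normal entries.

**Theorem 3.5.** *Let $0<p<1$, $m\le2N/3$ and $1\le k\le cm/\ell$. With probability at least $1-Ce^{-cm}$, for every $\nu>0$ the matrix $A=\sqrt{\nu/m}\,G$ satisfies*

$$c\min\Big\{1,\frac1\nu\Big(\frac{k\ell}m\Big)^\beta\Big\}\le\inf_{\tau>0}\mathcal E(A,\tau)\le C\min\Big\{1,\frac1\nu\Big(\frac{k\ell}m\Big)^\beta\Big\}.$$

*The upper bound holds for all fixed points of (1).*

*Proof.* Put $\tilde G=G/\sqrt m$. We use two standard facts, each valid with probability at least $1-Ce^{-cm}$.

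- *Restricted isometry* [4, Ch. 9]. For an absolute constant $c_0$ and $s=\lfloor c_0m/\ell\rfloor$, every $2s$-sparse $h$ satisfies $\frac12\|h\|^2\le\|\tilde Gh\|^2\le\frac32\|h\|^2$.
- *Quotient property* [4, Ch. 11]. Fix $N'\ge2m$ columns. Every $v\in\mathbb R^m$ equals $\tilde Gz$ for some $z$ supported on them with $\|z\|_1\le C\sqrt{m/\log(eN'/m)}\,\|v\|$.

*Upper bound.* Let $\operatorname{tail}_s(h)$ be the $\ell_1$ norm of $h$ with its $s$ largest entries removed. Split $h$ into its $2s$ largest entries and successive blocks of size $s$. The norms of these later blocks sum to at most $\operatorname{tail}_s(h)/\sqrt s$. Restricted isometry then gives

$$\|h\|\le\sqrt2\,\|\tilde Gh\|+3\operatorname{tail}_s(h)/\sqrt s .\tag{5}$$

Let $x$ be a fixed point for a signal $x^*\in\Sigma_k$ with support $T$. Put

$$h=x^*-x,\qquad\Delta=\|h\|,\qquad\theta=\lambda\sqrt k,\qquad D=\sum_{i\notin T}x_iy_i .$$

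Here $y=A^TAh$. By (3), $|y_i|\le\lambda$ and $x_iy_i\ge0$ for all $i$. Therefore

$$\|Ah\|^2+D=\sum_{j\in T}y_j(x_j^*-x_j)\le\theta\min\{\Delta,1\}\le\theta\Delta^p.\tag{6}$$

Split the part of $h$ outside $T$ as $h'+h''$, where $h'$ holds the entries of modulus at most $\lambda$. By (2), $2D\ge\lambda\|h'\|_1+\tau\|h''\|_p^p$. With (6), this gives

$$\|h'\|_1\le2\sqrt k\,\Delta,\qquad\|h''\|_p^p\le2\theta^{p-1}k^{1-p/2}\Delta^p .$$

We may assume $k\le s/576$. Stechkin's inequality $\operatorname{tail}_q(v)\le q^{1-1/p}\|v\|_p$, applied to $h''$ with $q=s-k$, yields

$$\frac{3\operatorname{tail}_s(h)}{\sqrt s}\le\Delta\Big[6\sqrt{k/s}+C\big(\theta^{p-1}(k/s)^{1-p/2}\big)^{1/p}\Big].$$

Choose $\tau$ so that $\theta=C'(k/s)^\beta$, with $C'$ large enough to make the bracket at most $1/2$. Then (5) gives $\Delta^2\le8\|Ah\|^2/\nu$, and (6) gives $\Delta\le8\theta/\nu$.

We also have $\|Ah\|^2\le\langle y,x^*\rangle=\langle Ah,Ax^*\rangle$. Thus $\|Ah\|^2\le\|Ax^*\|^2\le3\nu/2$, and $\Delta\le4$.

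*Lower bound.* The columns of $A$ have squared length at most $3\nu/2$. If $N<3m$, then $\ell\le3$ and Theorem 3.4 suffices. Otherwise let $u$ be the indicator of the first $k$ indices, and apply the quotient property to the other columns. We pass from $\ell_1$ to $\ell_p$ as in [7], here by Maurey's sampling argument.

Given a unit vector $v$, take $z$ with $\tilde Gz=v$ and $L=\|z\|_1\le C\sqrt{m/\ell}$. Consider the random vector equal to $L\operatorname{sgn}(z_i)e_i$ with probability $|z_i|/L$. The average $z'$ of $q=\lceil6L^2\rceil$ independent copies has $\mathbb E\|\tilde Gz'-v\|^2\le1/4$. So some $z'$ satisfies

$$\|\tilde Gz'-v\|\le\tfrac12,\qquad\|z'\|_p^p\le q^{1-p}L^p\le C(m/\ell)^{1-p/2}.$$

Repeat this on the remainder and sum the geometric series. Every $v$ then has an exact preimage $z$ on these columns with $\|z\|_p^p\le C(m/\ell)^{1-p/2}\|v\|^p$. Take $v=\tilde Gu$, whose norm is at most $\sqrt{2k}$, and apply Proposition 3.2 with $B=C\big(m/(k\ell)\big)^{1-p/2}$. □

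The normalization $\|A\|=10/11$ used in [1] makes $\nu$ comparable to $m/N$ with high probability, so the two theorems match up to the factor $\ell^\beta$. For the value $p=1/4$ used there, $\beta=7/6$.

The bound can also be read as a count of measurements. In the range of Theorem 3.4, with $\|A\|<1$, a guarantee of small error $\varepsilon$ from every starting point requires

$$m\ge c\,k\Big(\frac N{k\varepsilon}\Big)^{\frac{2-2p}{4-3p}} .$$

## 4. NEGATIVE VALUES OF $p$

For $p<0$, the slope $\phi'(s)$ decays faster than $1/s$. A nearly singular square submatrix can then support a local minimizer with very large entries. We first show that Gaussian matrices contain suitable submatrices. In this section, "with high probability" means with probability tending to one as $N\to\infty$, uniformly in $m$ and $x^*$.

**Lemma 4.1.** *Fix an integer $d\ge2$. Let $d<m\le2N/3$, and let $x^*$ be a fixed unit vector with at most $N/6$ nonzero entries. With high probability, there are a set $S$ of $m$ indices outside the support of $x^*$ and a number $0<\sigma\le N^{-d/3}$ such that*

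$$\|G_S^{-1}\|\le N^4/\sigma,\qquad\min_i|(G_S^{-1}Gx^*)_i|\ge N^{-4}/\sigma .$$

*Proof.* Let $n=\lceil N^{1/3}\rceil$ and $\epsilon=n^{-d}$. Call a $d\times d$ matrix *good* if its least singular value is at most $\epsilon$ and the corresponding unit right singular vector has all entries of modulus at least $1/(2\sqrt d)$.

For a Gaussian matrix, this vector is uniform up to sign and independent of the singular values. The least singular value is at most the distance from one column to the span of the others, which is the modulus of a standard normal variable. So the matrix is good with probability at least $c_d\epsilon$, for some $c_d>0$.

Let $X$ count the good $d$-subsets of $n$ independent standard Gaussian vectors in $\mathbb R^d$. Then $\mathbb EX\ge c_dd^{-d}$. In a good matrix, each column lies within $2\sqrt d\,\epsilon$ of the span of the others. Given all the other vectors, this has probability at most $2\sqrt d\,\epsilon$. Applying this to a column that belongs to only one of two distinct subsets gives

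$$\mathbb EX^2\le(1+2\sqrt d)\,\mathbb EX .$$

Hence $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$ is bounded below in terms of $d$ alone.

Fix a set $S_0$ of $m-d$ indices outside the support. Let the rows of $\Pi\in\mathbb R^{d\times m}$ be an orthonormal basis of $(\operatorname{ran}G_{S_0})^\perp$. At least $N/6$ further columns lie outside the support. Given $G_{S_0}$, their images under $\Pi$ are independent standard Gaussian vectors. Split these into groups of $n$. The number of groups tends to infinity, so with high probability some $H=\Pi G_I$ is good. Choose $I$ using only these images, and put $S=S_0\cup I$ and $\sigma=\sigma_{\min}(H)$.

The solution of $G_Sz=g$ is

$$z_I=H^{-1}\Pi g,\qquad z_{S_0}=G_{S_0}^+(g-G_Iz_I).\tag{7}$$

With high probability $\|G\|\le N$, and each column of $G_{S_0}$ is at distance at least $N^{-2}$ from the span of the others. The rows of $G_{S_0}^+$ then have lengths between $N^{-1}$ and $N^2$. So (7) gives $\|G_S^{-1}\|\le3N^{7/2}/\sigma\le N^4/\sigma$ for large $N$.

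Now take $g=Gx^*$, which is standard Gaussian and independent of the columns outside the support. Each row of $H^{-1}$ has length at least $1/(2\sqrt d\,\sigma)$. Thus, with high probability, $|z_i|\ge1/(N\sigma)$ for all $i\in I$.

Condition on $G_{S_0}$ and on all the images under $\Pi$. The components of $g$ and $G_I$ in $\operatorname{ran}G_{S_0}$ remain independent standard Gaussians. By (7), each $z_i$ with $i\in S_0$ is then centered normal with standard deviation at least $\|z_I\|/N\ge1/(N^2\sigma)$. The probability that any of them is below $N^{-4}/\sigma$ in modulus is at most $1/N$. □

**Theorem 4.2.** *Let $p<0$. There is $m_0(p)$ with the following property. Let $m_0(p)\le m\le2N/3$, and let $x^*$ be a fixed unit vector with at most $N/6$ nonzero entries. With high probability, for every $A=\alpha G$ with $\alpha\ge1/N$ and $\|A\|<1$, and for every $\tau>0$, the functional $F$ with $b=Ax^*$ has a local minimizer that vanishes on the support of $x^*$.*

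*Proof.* If $\lambda\ge1$, then $\|A^Tb\|_\infty<\lambda$, and zero is a local minimizer by Lemma 2.1(a). Assume $\lambda<1$, so that $\tau\le\lambda$.

Take $S$ and $\sigma$ from Lemma 4.1, and put

$$z=A_S^{-1}b,\qquad\zeta=N^{-4}/\sigma,\qquad Q=N^5/\sigma\ge\|A_S^{-1}\| .$$

Let $x$ minimize $F$ over the vectors supported in $S$ with $\|x-z\|\le\zeta/2$. On this ball all entries in $S$ have modulus at least $\zeta/2$. By (2), $\sum_i\phi(x_i)$ is Lipschitz there with constant $\Lambda=\lambda\sqrt m\,(\zeta/2)^{p-1}$.

With $r=b-Ax$, the inequality $F(x)\le F(z)$ gives

$$\|r\|^2\le2\Lambda\|x-z\|\le2\Lambda Q\|r\|.$$

Therefore $\|r\|\le2\Lambda Q$ and $\|x-z\|\le2\Lambda Q^2$. For large $N$, both $2\Lambda Q/\lambda$ and $4\Lambda Q^2/\zeta$ are at most

$$N^{20+5|p|}\sigma^{|p|}\le N^{20+5|p|-d|p|/3}.$$

Choose $d$ to make the last exponent negative, and set $m_0=d+1$. Then $x$ lies in the relative interior of the ball, and $\|y\|_\infty\le\|r\|<\lambda$. Apply Lemma 2.1(a) with $T$ the complement of $S$. □

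## 5. THE ALGORITHM STARTED AT ZERO

The preceding results allow an unfavorable starting point. We now fix the starting point and let $p<1$ be arbitrary.

For small $\tau$, the iteration first moves close to the projection of $x^0$ onto $\{Ax=b\}$. We show that it then cannot move appreciably across a coordinate hyperplane. The difficulty is that several coordinates may approach zero together, so we must control all intersections of these hyperplanes at once.

Let $\|A\|<1$ and $b\in\operatorname{ran}A$. For a nonempty index set $Z$, let $d_Z(x)$ be the distance from $x$ to $\{z:Az=b,\ z_Z=0\}$, with $d_Z=\infty$ if this set is empty. There is $K\ge1$, depending on $A$ and $b$, such that

$$\min\{1,d_Z(x)\}\le K\big(\|Ax-b\|+\|x_Z\|_\infty\big)\quad\text{for all }x\text{ and }Z.\tag{8}$$

Indeed, there are finitely many $Z$. The distance to the solutions of a consistent linear system is bounded by a multiple of its residual, and the residual of an inconsistent system is bounded away from zero.

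Define $M$ by $3NM^{p-1}=1/(6K)$. This is possible because $p<1$.

**Lemma 5.1.** *Let $0<\rho<1$. For all sufficiently small $\tau$ the following holds. If $d_Z(x)\le\rho$ and $|x_i|\ge(M+1)\rho$ for all $i\notin Z$, then the next iterate $x^+$ satisfies $d_Z(x^+)\le\rho$.*

*Proof.* Assume $\lambda<\rho/(6K)$. Let $z$ attain the distance $d_Z(x)$, and put $r=b-Ax=A(z-x)$ and $t=x+A^Tr$. Then $\|r\|\le\rho$ and

$$\|t-z\|^2=\|x-z\|^2-2\|r\|^2+\|A^Tr\|^2\le d_Z(x)^2-\|r\|^2 .$$

For $i\in Z$ we have $z_i=0$, $|t_i|\le\rho$, and $R(t_i)^2\le t_i^2-t_i\psi(t_i)$.

For $i\notin Z$ we have $|t_i|\ge M\rho$. Thresholding therefore increases $(t_i-z_i)^2$ by at most $3\rho|\psi(t_i)|\le3M^{p-1}\tau\rho^p$. Summing over all coordinates gives

$$d_Z(x^+)^2\le d_Z(x)^2-\|r\|^2-\sum_{i\in Z}t_i\psi(t_i)+\frac{\tau\rho^p}{6K}.\tag{9}$$

If $d_Z(x)\le\rho/2$ or $\|r\|\ge\rho/(6K)$, the right side is at most $\rho^2$ for small $\tau$.

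Otherwise (8) gives $2\|r\|+\|t_Z\|_\infty\ge\rho/(2K)$, so some $i\in Z$ has $|t_i|\ge\rho/(6K)$. For this index,

$$t_i\psi(t_i)=\tau|t_i|\,|t_i|^{p-1}\ge\frac{\tau\rho^p}{6K},$$

which cancels the last term of (9). □

**Theorem 5.2.** *Let $p<1$, $\|A\|<1$ and $b\in\operatorname{ran}A$. Fix $x^0$, and let $\hat x$ be its orthogonal projection onto $\{Ax=b\}$. If $\hat x_j\le0$, then*

$$\limsup_{\tau\to0}\ \limsup_{n\to\infty}\ x_j^n\le0 .$$

*The symmetric statement holds if $\hat x_j\ge0$.*

*Proof.* Given $0<\varepsilon<1$, define radii by $\rho_N=\varepsilon$ and $\rho_{l+1}=K(M+2)\rho_l$. Put

$$\Omega=\bigcup_{Z\ni j}\{x:d_Z(x)\le\rho_{|Z|}\}.$$

Every point of $\Omega$ has $|x_j|\le\varepsilon$.

We claim that $\Omega$ is invariant for small $\tau$. For $x\in\Omega$, choose a largest $Z\ni j$ with $d_Z(x)\le\rho_{|Z|}$. If some $i\notin Z$ had $|x_i|<(M+1)\rho_{|Z|}$, then (8) would give $d_{Z\cup\{i\}}(x)\le\rho_{|Z|+1}$, contrary to the choice of $Z$. So Lemma 5.1 applies, and $x^+\in\Omega$.

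It remains to show that $x_j^n$ cannot become large and positive without entering $\Omega$. The residuals $r^n=b-Ax^n$ lie in $\operatorname{ran}A$, where $I-AA^T$ is a strict contraction, and

$$\|r^{n+1}-(I-AA^T)r^n\|\le\sqrt N\lambda .$$

The iteration without thresholding is nonexpansive and converges to $\hat x$. Its $n$th iterate is within $n\sqrt N\lambda$ of $x^n$.

Put $\eta=\rho_1/(3K)$. By these estimates there is $n_0$ such that, for all small $\tau$ and all $n\ge n_0$,

$$x_j^{n_0}\le\eta,\qquad\|r^n\|\le\eta/2,\qquad|x_j^{n+1}-x_j^n|\le\|r^n\|+\lambda\le\eta .$$

If $x_j^n$ ever exceeds $\eta$ after time $n_0$, then at the first such time $|x_j^n|\le2\eta$. By (8), $d_{\{j\}}(x^n)\le\rho_1$, so $x^n\in\Omega$. In either case $x_j^n\le\varepsilon$ for all $n\ge n_0$. □

Now take $x^0=0$ and $b=Ax^*$. Then $\hat x=Px^*$ is the minimum-norm solution, where $P$ is the orthogonal projection onto the row space of $A$. Write

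$$e(\tau)=\liminf_{n\to\infty}\|x^n-x^*\| .$$

**Corollary 5.3.** *Let $p<1$, $\|A\|<1$ and $x^0=0$.*

*(a) If $x_j^*\ne0$ and $x_j^*(Px^*)_j\le0$, then $\liminf_{\tau\to0}e(\tau)\ge|x_j^*|$ and $\inf_{\tau>0}e(\tau)>0$.*

*(b) If $m<N$ and $2\le k\le N$, some $k$-sparse unit vector satisfies $\inf_{\tau>0}e(\tau)>0$ and*

$$\liminf_{\tau\to0}e(\tau)\ge\sqrt{\frac\kappa{1+\kappa}},\qquad\kappa=\frac{(k-1)(N-m)}{m(N-1)}.$$

*For $k\le m\le2N/3$, this bound is at least $\sqrt{k/(7m)}$.*

*(c) Let $A$ be a positive multiple of $G$ and $k\le m\le2N/3$. Let $x^*$ have independent standard normal entries, independent of $G$, on a fixed support of size $k$. If $k^3/m\to\infty$, then $\inf_{\tau>0}e(\tau)>0$ with probability tending to one.*

*Proof.* (a) The first claim is Theorem 5.2. For the second, suppose $e(\tau)<|x_j^*|$. Some limit point $x$ then has $\|x-x^*\|=e(\tau)$ and $0<|x_j|<2|x_j^*|$. It is a fixed point, so (2) and (3) give

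$$e(\tau)\ge|y_j|\ge\lambda\Big(\frac{\lambda}{2|x_j^*|+\lambda}\Big)^{1-p}.$$

The right side increases with $\tau$. Together with the first claim, this bounds $e(\tau)$ away from zero.

(b) Choose $j$ with $P_{jj}\le m/N$. If $P_{jj}=0$, take $x^*=e_j$. Otherwise use the identity $\sum_{i\ne j}P_{ij}^2=P_{jj}(1-P_{jj})$. It shows that the $k-1$ off-diagonal entries of largest modulus in column $j$ form a vector $v$ with $\|v\|^2\ge\kappa P_{jj}^2$. The unit vector

$$x^*=\frac{\sqrt\kappa\,e_j-v/\|v\|}{\sqrt{1+\kappa}}$$

then has $(Px^*)_j\le0$, and (a) applies.

(c) Put $u=x^*/\|x^*\|$ and $\xi=\|Pu\|^2$. By rotation invariance, we may write

$$Pu=\xi u+\sqrt{\xi(1-\xi)}\,\frac{g^\perp}{\|g^\perp\|},\qquad g^\perp=g-\langle g,u\rangle u,$$

where $g$ is standard Gaussian and independent of $(x^*,\xi)$. Thus $Pu$ is a positive multiple of $g+\omega u$, where

$$\omega=\sqrt{\xi/(1-\xi)}\,\|g^\perp\|-\langle g,u\rangle .$$

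The hypotheses force $k,m\to\infty$. Since $\xi N/m\to1$ in probability and $m/N\le2/3$, we have $\omega\le2\sqrt m$ and $\|x^*\|\ge\sqrt k/2$ with probability tending to one.

On this event, (a) applies to any index $j$ in the support with $|x_j^*|\le\frac14\sqrt{k/m}$ and $g_j\operatorname{sgn}(x_j^*)\le-1$. These $k$ events are independent, and each has probability at least $c\sqrt{k/m}$. The probability that none occurs is at most $\exp(-c\sqrt{k^3/m})$. □

In the setting of (c), lowering $\tau$ cannot give arbitrarily accurate recovery when $m$ is of smaller order than $k^3$. For soft thresholding, order $k\log(eN/k)$ measurements suffice.

## 6. RELATION TO PRIOR WORK

We have bounded the accuracy that the algorithm of [1] can guarantee. Woodworth and Chartrand [3] proved exact recovery by *global* minimizers of the constrained problem with the same penalty, and convergence of (1) to stationary points. Theorems 3.4, 3.5 and 4.2 show how far the stationary points, and even the local minimizers, can be from the signal.

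Sufficient conditions for nonconvex recovery are known. Loh and Wainwright [9] bound the error of all stationary points under restricted strong convexity, a side constraint, and a lower bound on the threshold. Chen and Gu [10] require the nonconvexity to be small relative to the inverse of the initial error. For the $p$-thresholding penalty, our results show that a lower bound on the threshold is necessary for accuracy of all local minimizers, and they identify the best resulting error.

The closest lower bound we know is that of Zhang, Wainwright and Jordan [11]. It covers all separable penalties, but it concerns one constructed matrix and vanishes with the noise. Theorem 3.4 concerns one family of penalties, and it holds for every matrix without noise. Ge, Jiang and Ye [12] showed that basic solutions are local minimizers of the constrained $\ell_p$ problem. That argument uses the infinite slope of $|t|^p$ at zero, which $\phi$ does not have. Olsson, Gerosa and Carlsson [13] observed trapping at least squares starting points for penalties that are eventually constant. Theorem 5.2 applies to a strictly increasing penalty.

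Several tools are borrowed. Lemma 3.1 adapts Ekeland's principle [5], Lemma 3.3 follows [6], and the $\ell_p$ quotient property appears in [7]. Nearly singular submatrices of Gaussian matrices were studied by Rademacher and Shu [8]; Lemma 4.1 also controls every entry of the solution. The nested neighborhoods in Theorem 5.2 are in the spirit of Meshulam's argument for products of projections [14].

All of our results keep $\tau$ constant during the iteration, so they do not cover continuation schemes. They are also compatible with the gains observed in [1] at 10% noise. In Sec. 3 the bad signal may depend on $\tau$, whereas in Secs. 4 and 5 one signal serves for all $\tau$. We leave open the logarithmic gap between Theorems 3.4 and 3.5, the order of the floor at $p=0$, and the size of $\inf_\tau e(\tau)$ for the zero start.
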